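\documentclass[preprint,nofootinbib,amsmath,amssymb,aps,pre]{revtex4}
\usepackage{amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hc}{^\dagger}
\newcommand{\av}{^{\rm av}}
\newcommand{\op}{_{\rm op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{The matrix central limit theorem for perturbed zero modes\\
from a single quadratic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the matrix central limit theorem of Kieburg, Mielke,
Rud and Splittorff. On a fixed number of zero modes, a randomly rotated
perturbation that is blockwise traceless and not dominated by a few singular
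values acts asymptotically as a Gaussian matrix of its symmetry class. Both of
their models are reduced, in all classes at once, to one Gaussian quadratic form.
We also let the coupling between the two rotations grow with the matrix size. For
balanced classes and homogeneous perturbations the ellipticity is then set by the
square of the Gross--Witten--Wadia plaquette, which corrects the original formula.
The original bound for the decoupling of the zero modes from the bulk is shown to
be insufficient. Decoupling is proved instead when the width of the zero modes,
times the sum of the inverse moduli of the bulk eigenvalues, tends to zero.
\end{abstract}

\maketitle

\section{Introduction}

Exact zero modes carry topological information, both for the Dirac operator of
QCD and for superconductors with Majorana modes. A perturbation that breaks the
protecting symmetry spreads them into a small cluster. For the Wilson--Dirac
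operator this cluster follows a Gaussian random matrix ensemble of finite size
\cite{DSV}. Kieburg, Mielke and Splittorff \cite{KMS} traced the effect to a
central limit theorem for matrices, and Kieburg, Mielke, Rud and Splittorff
\cite{KMRS} extended that theorem to non-Hermitian perturbations.

The model of \cite{KMRS} is $K=A+P$, where $A$ is a Hermitian $N\times N$ matrix
with a fixed number $\nu$ of zero modes. The perturbation is either
\begin{equation}\label{unc}
P=\alpha_RU_RS_RU_R\hc+i\alpha_IU_IS_IU_I\hc ,
\end{equation}
with fixed Hermitian $S_R,S_I$ and independent Haar distributed $U_R,U_I$, or
\begin{equation}\label{cor}
P=\alpha USV\hc,\qquad (U,V)\ \text{distributed as}\
e^{z\re\Tr UV\hc}d\mu(U,V),
\end{equation}
with fixed $S$ and $z\ge0$. Here $\mu$ is the Haar measure of the group belonging
to the symmetry class, and the couplings $\alpha_R,\alpha_I,\alpha$ are taken
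positive. Let $\Pi$ project onto the zero modes and write $P_3=\Pi P\Pi$. The main
result of \cite{KMRS} is that $P_3$ tends to a $\nu\times\nu$ elliptic Gaussian
ensemble. For \eqref{unc} it is taken over from \cite{KMS}. For \eqref{cor} it is
derived by quadrupling the matrices, representing two matrix delta functions as
integrals, and making a saddle point approximation in order $N^2$ variables,
whose error is not estimated.

Here we obtain the theorem from two observations. First, finitely many columns of
a Haar matrix are Gaussian columns up to a factor close to the identity. Every
linear statistic of $P_3$ in the model \eqref{unc} is therefore close to a
Gaussian quadratic form, and its variance is fixed by Schur's lemma. Second, the
weight in \eqref{cor} is unchanged by $(U,V)\to(Uh,Vh)$. We may thus freeze $U$
and $V$ and rotate $S$ instead, which brings us back to the first observation.

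For the model \eqref{unc}, and for the model \eqref{cor} at fixed $z$, this proves
the central limit theorem under the hypotheses of \cite{KMRS}. Tracelessness has
to be understood blockwise, since the theorem is false otherwise. At fixed $z$ the
limiting ellipticity is zero. To reach non-zero values we also let $z$ grow with
$N$, for balanced classes and homogeneous $S$ as defined in
Section~\ref{sec:classes}.

Two statements of \cite{KMRS} need correction.\footnote{All comparisons refer to
the preprint of November 2019.} Its formula for the ellipticity fails for $z$ of
order $N$. Moreover, its bound on $\alpha$ does not ensure that the small
eigenvalues of $K$ follow those of $P_3$. We give a counterexample and prove this
step under a different bound.

The Gaussian behaviour of corners of Haar conjugated matrices has several rigorous
proofs in particular classes. Olshanski and Vershik \cite{OV} use spherical
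functions; see \cite{BR} for extensions. Meckes and Meckes \cite{MM} use Stein's
method and obtain rates under a stronger condition on the spectrum.
Benaych-Georges, C\'ebron and Rochet \cite{BCR} treat non-Hermitian, unitarily
invariant matrices by Weingarten calculus. Closest to our Lemma~\ref{lem:clt} is
the work of Guo \cite{Guo} on the orthogonal group. It computes the variance by
Schur's lemma, compares with a Gaussian quadratic form through a Weingarten
expansion of each moment, and applies the result conditionally. We make the
comparison in one step by the polar decomposition, which is itself a classical
device, see e.g.\ \cite{DEL}. The constant that appears for growing $z$ is due to
Gross and Witten \cite{GW} and Wadia \cite{Wadia}, and we derive it from
Schwinger--Dyson equations in the manner of Friedan \cite{Friedan}. Our
contribution is the reduction of both models, in every class, to the same
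elementary lemma, together with the two corrections.

Section~\ref{sec:classes} describes the symmetry classes.
Section~\ref{sec:dec} separates the zero modes from the bulk, and
Section~\ref{sec:clt} contains the central limit theorem.
Section~\ref{sec:bounds} discusses the hypotheses and deformations of the average,
and Section~\ref{sec:concl} concludes.

\section{Symmetry Classes - Second Moments}\label{sec:classes}

We use the real scalar product $\langle X,Y\rangle=\re\Tr X\hc Y$, its norm
$\|X\|$, and the notation
\begin{equation}
X_\pm=(X\pm X\hc)/2,\qquad q(S)=\|S\|/\|S\|\op .
\end{equation}
Dimensions of matrix spaces are real, and $c$ denotes positive constants
independent of $N$.

By a \emph{classical group} we mean the unitary group of a real algebra
$\cA\ni1$ of $N\times N$ matrices, closed under the adjoint, that is a direct sum
of full matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$ with sizes of
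order $N$. It is a product of boundedly many orthogonal, unitary and symplectic
groups. For Haar distributed $h$ in such a group we set
\begin{equation}
X\av=\E\,hXh\hc,\qquad Q_S(C)=\E\langle C,hSh\hc\rangle^2 ,
\end{equation}
and we call $S$ \emph{centered} if $S\av=0$.

The matrix $X\av$ is the orthogonal projection of $X$ onto the commutant of $\cA$,
so its singular values have multiplicities of order $N$. If $C$ has bounded rank
and norm, then
$\|C\av\|^2=\langle C,C\av\rangle\le c\|C\av\|\op\le c\|C\av\|/\sqrt N$. Hence
\begin{equation}\label{small}
\|C\av\|\to0 .
\end{equation}

As in \cite{KMS,KMRS}, the zero modes are assumed to inherit the symmetry class.
That is, $\Pi$ belongs to the algebra $\cA$ of the class, and the compressed class
of $\nu\times\nu$ matrices does not depend on $N$.

\subsection{Hermitian Classes}

The ten Altland--Zirnbauer (AZ) spaces $\cH$ \cite{AZ} are the following. Three
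consist of the Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$, and two of
$i$ times the anti-Hermitian matrices over $\mathbb R,\mathbb H$. The other five
consist of the matrices
\begin{equation}\label{double}
\widehat X=\begin{pmatrix}0&X\\X\hc&0\end{pmatrix},
\end{equation}
where $X$ is rectangular over $\mathbb R,\mathbb C,\mathbb H$ with both sides of
order $N$, or complex symmetric, or complex antisymmetric.

Each $\cH$ has dimension of order $N^2$ and is rotated by a classical group. Its
centered part $\cH^\circ$ consists of its traceless matrices. This part is an
irreducible real representation, being the tangent space of an irreducible
symmetric space \cite{AZ}. For $S\in\cH^\circ$, the covariance of $hSh\hc$ is a
symmetric operator on $\cH^\circ$ that commutes with the group. It is therefore a
scalar, and its trace is $\|S\|^2$. Thus
\begin{equation}\label{schur}
Q_S(C)=\frac{\|S\|^2}{\dim\cH^\circ}\,\|C^\circ\|^2 ,
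\end{equation}
where $C^\circ$ is the orthogonal projection of $C$ onto $\cH^\circ$. For
$C\in\cH$ we have $C^\circ=C-C\av$.

\subsection{Non-Hermitian Classes}

A non-Hermitian class \cite{BL,Magnea} is the space $\cM$ of matrices that obey one
relation
\begin{equation}
\gamma P\gamma^{-1}=\pm P\quad\text{(first kind)}\qquad\text{or}\qquad
\gamma P\gamma^{-1}=\pm P\hc\quad\text{(second kind)}
\end{equation}
for each $\gamma$ in a set $\Gamma\ni1$ of unitary or anti-unitary operators. Up to
phases, $\Gamma$ is a group $\mathbb Z_2^r$ with $r\le3$. We normalize its unitary
elements by $\gamma^2=1$. The only unitary elements of the first kind are $1$ and
possibly a chirality $\gamma_c$, which anticommutes with $P$. Classes of purely
Hermitian or anti-Hermitian matrices have $U=V$ and fall under the model
\eqref{unc}.

The group $\cK$ in \eqref{cor} consists of the unitary pairs $(U,V)$ such that $U$
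and $V$ commute with every $\gamma$ of the first kind, and
$\gamma U\gamma^{-1}=V$ for every $\gamma$ of the second kind. It acts on $\cM$ by
$P\to UPV\hc$. The pairs $(h,h)$ form a subgroup $\cK_0$, whose algebra $\cA$
consists of the matrices commuting with $\Gamma$. All block sizes are taken of order
$N$, so that $\cK_0$ is classical, as is $\cK$ acting by $U\oplus V$.

Unless stated otherwise, $S\av$ and $Q_S$ refer to $\cK_0$. By the double commutant
theorem, the matrices commuting with $\cA$ are the linear combinations of the
unitary $\gamma$. So $S$ is centered exactly when $\Tr\gamma S=0$ for all unitary
$\gamma\in\Gamma$. For $S\in\cM$ this just means $\Tr S=0$, except in the
pseudo-Hermitian classes, where it is the blockwise trace condition.

We use two structural facts from the classification \cite{BL,Magnea}. Both are
seen by diagonalizing the unitary symmetries that commute with the matrices in
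question.
\begin{itemize}
\item[(F1)] Under $\cK_0$, each of $\cM_+$ and $i\cM_-$ is a copy of one AZ space,
or the sum of two that are rotated independently.
\item[(F2)] Under $\cK$, the same holds for $\{\widehat P:P\in\cM\}$, see
\eqref{double}. Two summands occur only in chiral classes. They then correspond to
the two off-diagonal blocks of $P$ and have equal dimension.
\end{itemize}
By (F1), \eqref{schur} and the Cauchy--Schwarz inequality, every centered $S\in\cM$
satisfies
\begin{equation}\label{Qbound}
Q_S(C)\le c\,\|S\|^2\|C\|^2/N^2\qquad\text{for all }C .
\end{equation}

Two further notions are needed only when $z$ grows with $N$. The class is
\emph{balanced} if $\Tr\gamma=o(N)$ for every unitary $\gamma\neq1$ in $\Gamma$. The
realizations listed in \cite{BL} and the three examples in Sec.~IV~B of
\cite{KMRS} are balanced.

A centered $S$ is \emph{homogeneous} if $hS_+h\hc$ and $hS_-h\hc$ are uncorrelated
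and, whenever $\cM_+$ or $\cM_-$ has two summands, the two prefactors in
\eqref{schur} are asymptotically equal. The first requirement is void for
$S=\pm S\hc$, the case to which \cite{KMRS} reduces. The second is the homogeneity
condition imposed there on the model \eqref{unc}. For complex matrices without
symmetry, the cross covariance is proportional to $\operatorname{Im}\Tr S^2$ by
Schur's lemma. In that class every traceless $S$ is homogeneous once a phase is
pulled out.

\section{Decoupling in the Characteristic Equation}\label{sec:dec}

Let $A'$ be the restriction of $A$ to the complement of its kernel. The following
statement needs only second moments of $P$.

\begin{theorem}\label{thm:dec}
Suppose that $\E\langle C,P\rangle^2\le c\sigma^2\|C\|^2$ for all $C$, and that
\begin{equation}\label{eta}
\eta=\sigma\Tr|A'|^{-1}\to0 .
\end{equation}
Then, with probability tending to one, $K/\sigma$ has exactly $\nu$ eigenvalues in
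the disc $|\lambda|<\eta^{-1/2}$. They can be paired with the eigenvalues of
$P_3/\sigma$ so that the differences tend to zero in probability.
\end{theorem}

\begin{proof}
Work in an eigenbasis of $A$. Put $X=P_3/\sigma$ and
$\Lambda=\operatorname{diag}(|A'|^{-1/2},\sigma^{-1/2}1_\nu)$. Then
\begin{equation}
\Lambda(K-\sigma\lambda)\Lambda=
\begin{pmatrix}\operatorname{sgn}A'+E_1-\lambda\sigma|A'|^{-1}&E_2\\
E_4&X-\lambda\end{pmatrix},
\end{equation}
where the $E_j$ are blocks of $\Lambda P\Lambda$. Since
$\E|P_{jk}|^2\le c\sigma^2$, we have
\begin{equation}
\E\|E_1\|^2\le c\eta^2,\qquad \E\|E_2\|^2+\E\|E_4\|^2\le c\eta,\qquad
\E\|X\|^2\le c .
\end{equation}
With probability tending to one, the upper left block thus has an inverse of
operator norm at most $2$ throughout the disc. There the characteristic equation
becomes $\det(X-\lambda-\Delta(\lambda))=0$, where $\Delta$ is holomorphic and
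$\sup\|\Delta\|\le2\|E_2\|\|E_4\|\to0$ in probability.

Fix $M,\varepsilon>0$ and assume $\|X\|\le M$. Outside the discs of radius
$\varepsilon$ around the eigenvalues of $X$, the matrix $(X-\lambda)^{-1}$ is
bounded in terms of $M$, $\varepsilon$ and $\nu$. Hence
$\det(X-\lambda-\Delta)/\det(X-\lambda)\to1$ uniformly there. By Rouch\'e's theorem
the two determinants have equally many zeros in each component of the union of
these discs, and they have none outside. Finally let $\varepsilon\to0$ and
$M\to\infty$.
\end{proof}

\section{Distribution of $P_3$ - The Central Limit Theorem}\label{sec:clt}

For $\tau\in[-1,1]$, the elliptic ensemble $\mathcal E_\tau$ on
$\cM_\nu=\Pi\cM\Pi$ is the Gaussian law with characteristic function
\begin{equation}\label{ell}
\E\,e^{i\langle B,X\rangle}
=\exp\Big[-\frac14\big(\|B\|^2+\tau\re\Tr B^2\big)\Big],\qquad B\in\cM_\nu .
\end{equation}
Since $\re\Tr B^2=\|B_+\|^2-\|B_-\|^2$, for $|\tau|<1$ it has the density found in
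\cite{KMRS},
\begin{equation}
p(X)\propto\exp\Big[-\frac{\Tr XX\hc-\tau\re\Tr X^2}{1-\tau^2}\Big].
\end{equation}

\begin{theorem}\label{thm:clt}
In the setting of Section~\ref{sec:classes}, the following limits hold in
distribution.

\noindent{\rm(a)} In the model \eqref{unc}, let $S_l=\bigoplus_jS_l^{(j)}$ for
$l=R,I$. Assume that the blocks are traceless, lie in AZ spaces $\cH_l^{(j)}$, are
rotated independently, and satisfy $q(S_l^{(j)})\to\infty$. Define the widths
\begin{equation}\label{width}
\big(\sigma_l^{(j)}\big)^2=2\alpha_l^2\|S_l^{(j)}\|^2/\dim\cH_l^{(j)} .
\end{equation}
Then the blocks of $\alpha_l\Pi U_lS_lU_l\hc\Pi$, divided by their widths, converge
jointly to independent matrices with densities proportional to $e^{-\Tr X^2}$ on
$\Pi\cH_l^{(j)}\Pi$.

In particular, suppose that $\sigma_l^{(j)}=\sigma_l$ for all $j$ and that
$(\sigma_R^2-\sigma_I^2)/(\sigma_R^2+\sigma_I^2)\to\tau$. Then
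$P_3/\sigma\to\mathcal E_\tau$, where $\sigma^2=(\sigma_R^2+\sigma_I^2)/2$ and
$\cM=\bigoplus_j\cH_R^{(j)}+i\bigoplus_j\cH_I^{(j)}$.

\medskip
\noindent In the model \eqref{cor}, let $S\in\cM$ be centered with $q(S)\to\infty$,
and put $\sigma^2=2\alpha^2\|S\|^2/\dim\cM$.

\noindent{\rm(b)} Let $z$ be fixed. If the class is chiral, assume that the two
off-diagonal blocks of $S$ have equal norm, as they do for $S=\pm S\hc$. Then
$P_3/\sigma\to\mathcal E_0$.

\noindent{\rm(c)} Let the class be balanced and $S$ homogeneous. Suppose that
$|\Gamma|z/N\to t\in[0,\infty]$ and $\re\Tr S^2/\Tr SS\hc\to\tau_0$. Then
$P_3/\sigma\to\mathcal E_\tau$ with
\begin{equation}\label{tau}
\tau=m(t)^2\tau_0,\qquad
m(t)=\begin{cases}t/2,&t\le1,\\ 1-1/(2t),&t\ge1.\end{cases}
\end{equation}
\end{theorem}

The moment hypothesis of Theorem~\ref{thm:dec} holds in all three cases. In (a) it
follows from \eqref{schur}, with $\sigma$ of the order of the largest width. In (b)
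and (c) it is checked below. Under \eqref{eta}, the rescaled former zero modes
therefore converge to the eigenvalues of $\mathcal E_\tau$ whenever
$P_3/\sigma\to\mathcal E_\tau$.

\subsection{One Gaussian quadratic form}

\begin{lemma}\label{lem:clt}
Let $h$ be Haar distributed in a classical group with algebra $\cA$. Let $S$ be a
centered matrix that satisfies \eqref{Qbound} and $q(S)\to\infty$, and put
$s=\|S\|/N$. Then
\begin{equation}
\E\,e^{i\langle C,hSh\hc\rangle/s}=e^{-Q_S(C)/(2s^2)}+o(1),
\end{equation}
uniformly over orthogonal projectors $p\in\cA$ of bounded rank and matrices $C=pCp$
of bounded norm.
\end{lemma}

\begin{proof}
In each summand of $\cA$, of size $n$ say, choose a basis in which $p$ selects the
first few columns. Fill these columns with independent centered Gaussians of
variance $1/n$ over the respective number field, and the other columns with zeros.
This defines a random $G\in\cA p$.

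By the law of large numbers, $R=(G\hc G)^{1/2}$ satisfies $\E\|R-p\|^4\to0$. The law
of $G$ is invariant under left multiplication by the group, so its polar
decomposition can be realized as $G=h\hc R$ with $h$ Haar distributed and
independent of $R$. Consider
\begin{equation}
Y=\langle C,G\hc SG\rangle=\langle RCR,hSh\hc\rangle .
\end{equation}
Averaging first over $h$ gives $\E Y=0$ and, by \eqref{Qbound},
\begin{equation}\label{couple}
\E\big(Y-\langle C,hSh\hc\rangle\big)^2=\E\,Q_S(RCR-C)=o(s^2).
\end{equation}

Now $Y$ is a quadratic form in a vector $g$ of $O(N)$ independent standard real
Gaussians, and
\begin{equation}\label{form}
|Y|\le\|C\|\op\|S\|\op\|G\|^2\le c\,\|S\|\op|g|^2/N .
\end{equation}
After diagonalization, $Y=\sum_k\lambda_kg_k^2$. The identity $\E Y=0$ and
Eqs.~\eqref{couple} and \eqref{form} give
\begin{equation}
\sum_k\lambda_k=0,\qquad 2\sum_k\lambda_k^2=Q_S(C)+o(s^2),\qquad
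\max_k|\lambda_k|\le\frac{cs}{q(S)}=o(s).
\end{equation}
Therefore
$\E e^{iY/s}=\prod_k(1-2i\lambda_k/s)^{-1/2}=e^{-Q_S(C)/(2s^2)}+o(1)$. By
\eqref{couple} we may replace $Y$ with $\langle C,hSh\hc\rangle$.
\end{proof}

\subsection{Uncorrelated Hermitian and anti-Hermitian parts}

Consider one block and drop its indices. Its size tends to infinity because
$q(S)\to\infty$. For $B\in\Pi\cH\Pi$, Eqs.~\eqref{schur} and \eqref{small} give
$\alpha^2Q_S(B)/\sigma^2\to\|B\|^2/2$. By Lemma~\ref{lem:clt}, the characteristic
function of $\alpha\Pi USU\hc\Pi/\sigma$ tends to $e^{-\|B\|^2/4}$. The blocks are
independent, so Theorem~\ref{thm:clt}(a) follows. For its last statement, note that
$\sigma_R^2/\sigma^2\to1+\tau$ and $\sigma_I^2/\sigma^2\to1-\tau$.\footnote{The
constants $\widetilde\gamma$ in Eq.~(IV.4) of \cite{KMRS} are thus
$\dim\cH/(2N^2)$ to leading order. The entry $1$ there should read $1/2$ for the
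unitary class and $1/8$ for the two Bogoliubov--de Gennes classes.}

\subsection{Correlated parts and the deformed Haar measure}

The law of $(U,V)$ is invariant under $(U,V)\to(Uh,Vh)$ for $h\in\cK_0$. We may
therefore write $P=\alpha UhSh\hc V\hc$ with an independent Haar distributed $h$.
Then
\begin{equation}
\langle B,P\rangle=\alpha\langle U\hc BV,hSh\hc\rangle .
\end{equation}
Together with \eqref{Qbound}, this gives the moment hypothesis of
Theorem~\ref{thm:dec}.

Fix $B\in\cM_\nu$. Conjugation by any $\gamma\in\Gamma$ fixes or exchanges
$U\hc\Pi U$ and $V\hc\Pi V$. The projector $p$ onto the range of their sum thus lies
in $\cA$. It has rank at most $2\nu$, and $C=U\hc BV$ satisfies $C=pCp$ and
$\|C\|=\|B\|$. Lemma~\ref{lem:clt}, applied at fixed $(U,V)$, yields
\begin{equation}\label{master}
\E\,e^{i\langle B,P_3\rangle/\sigma}=\E\,\Phi+o(1),\qquad
\Phi=\exp\Big[-\frac{\alpha^2}{2\sigma^2}Q_S(U\hc BV)\Big]\in[0,1].
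\end{equation}
It remains to find the limit of $\Phi$.

\emph{Fixed $z$.} Start with $z=0$. Then $\widehat P$ is the conjugate of
$\alpha\widehat S$ by the Haar distributed matrix $U\oplus V$. The matrix
$\widehat S$ is centered for $\cK$, because it is centered for the subgroup $\cK_0$.
By (F2) it consists of one AZ block or of two with equal widths. The argument for
part (a) therefore shows that the left side of \eqref{master} tends to
$\phi=e^{-\|B\|^2/4}$. Hence $\E\Phi\to\phi$, and replacing $B$ by $\sqrt2B$ gives
$\E\Phi^2\to\phi^2$. So $\Phi\to\phi$ in $L^2(\mu)$.

For fixed $z>0$, the Cauchy--Schwarz inequality gives the same limit for $\E\Phi$,
provided that the normalized weight in \eqref{cor} is bounded in $L^2(\mu)$. Put
$f=\re\Tr UV\hc$. By Jensen's inequality, the squared norm of this weight is at most
$\E_\mu e^{2z(f-\E_\mu f)}$.

We use the standard concentration inequality \cite[Chap.~5]{Meckes}: on each
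connected component of a classical group, an $L$-Lipschitz function deviates from
its mean by more than $u$ with probability at most $2e^{-cNu^2/L^2}$. For $f$ we
have $L=O(\sqrt N)$. The components are mapped onto each other by boundedly many
reflections, which change $f$ by $O(1)$. Thus $f-\E_\mu f$ has Gaussian tails
uniformly in $N$, and Theorem~\ref{thm:clt}(b) is proved.

\emph{Growing $z$.} In a balanced class, $\dim\cM_\pm\sim\frac12\dim\cM$, see
\eqref{complete} below. For homogeneous $S$, Eqs.~\eqref{schur} and \eqref{small}
therefore give
\begin{equation}
\frac{\alpha^2}{2\sigma^2}Q_S(C)=\frac14\big(\|C\|^2+\tau_0\re\Tr C^2\big)+o(1)
\end{equation}
for $C\in\cM$ of bounded rank and norm. Insert $C=U\hc BV$ and introduce the overlap
$W=VU\hc$, with corner $W_3=\Pi W\Pi$. Then
\begin{equation}\label{overlap}
\Phi=\exp\Big[-\frac14\big(\|B\|^2+\tau_0\re\Tr(BW_3)^2\big)\Big]+o(1).
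\end{equation}
Comparison with \eqref{ell} shows that Theorem~\ref{thm:clt}(c) follows from the
next lemma.

\subsection{The overlap for growing $z$}

\begin{lemma}\label{lem:overlap}
In a balanced class, if $|\Gamma|z/N\to t\in[0,\infty]$, then $W_3\to m(t)\Pi$ in
probability.
\end{lemma}

\begin{proof}
\emph{Reduction to traces.} The law of $W$ is invariant under $W\to hWh\hc$ for
$h\in\cK_0$. Fix $W$, and take $G$ as in Lemma~\ref{lem:clt} with $p=\Pi$. The
matrix $\Pi hWh\hc\Pi$ differs from $G\hc WG=RhWh\hc R$ by $o(1)$ in $L^2$. By
\eqref{form}, with $W$ in place of $S$, the entries of $G\hc WG$ have variance
$O(1/N)$. Hence $W_3-\Pi W\av\Pi\to0$ in probability.

The matrix $W\av$ is the projection of $W$ onto the span of the unitary $\gamma$,
and these are asymptotically orthogonal by balance. So it suffices to show that
$N^{-1}\Tr\gamma(W-m(t))\to0$ for each of them. A unitary $\gamma$ of the second
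kind satisfies $\gamma W=U\gamma U\hc$ and $W\gamma W=\gamma$, whence
\begin{equation}\label{second}
\Tr\gamma W^k=\Tr\gamma=o(N)\qquad\text{for all }k .
\end{equation}
For the first kind, let $\chi$ be either of $(1\pm\gamma_c)/2$ in a chiral class,
and $\chi=1$ otherwise. Put $w_k=\Tr\chi W^k/\Tr\chi$. We have to prove that
$w_1\to m(t)$.

\emph{Integration by parts.} Let $t<\infty$. Consider the anti-Hermitian matrices
with $\gamma\xi\gamma^{-1}=\epsilon_\gamma\xi$, where $\epsilon_\gamma=1$ for the
first kind and $\epsilon_\gamma=-1$ for the second. This space contains $W_-$, and
its elements commute with $\chi$. Let $\xi$ run over an orthonormal basis of it. For
$X,Y$ of bounded operator norm,
\begin{equation}\label{complete}
\sum_\xi\Tr\xi X\xi Y=-\frac1{|\Gamma|}\sum_{\gamma\ \rm unitary}
\epsilon_\gamma\Tr(X\gamma)\Tr(Y\gamma)+O(N).
\end{equation}
To see this, take an orthonormal basis $\omega$ of all anti-Hermitian matrices and
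apply the projector $|\Gamma|^{-1}\sum_\gamma\epsilon_\gamma\gamma\omega\gamma^{-1}$
to one factor in $\sum_\omega\omega_{ab}\omega_{cd}=-\delta_{ad}\delta_{bc}$. An
anti-unitary $\gamma$ transposes that factor and leaves a single trace, which is
$O(N)$. The same formula, with $X=Y=1$ and the signs that define $i\cM_+$ or
$\cM_-$, gives $\dim\cM_\pm\sim N^2/|\Gamma|$.

Let $\partial_\xi$ be the derivative along $(e^{-u\xi/2}U,e^{u\xi/2}V)$ at $u=0$.
This flow preserves $\mu$, and $\partial_\xi W=(\xi W+W\xi)/2$. In particular,
$\sum_\xi\xi\,\partial_\xi\re\Tr W=-W_-$. With \eqref{complete} and \eqref{second}
we obtain, for each $k\ge0$ and uniformly in $W$,
\begin{equation}\label{div}
\sum_\xi\partial_\xi\Big[\Tr(\xi\chi W^k)\,e^{z\re\Tr W}\Big]
=-\frac{N\Tr\chi}{|\Gamma|}\big(L_k+o(1)\big)e^{z\re\Tr W},
\end{equation}
where
\begin{equation}
L_k=\sum_{j=1}^kw_jw_{k-j}+\frac t2(w_{k+1}-w_{k-1}).
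\end{equation}
Multiply \eqref{div} by the complex conjugate $L_k^*$ and integrate by parts. We
have $\partial_\xi w_j=j\Tr(\xi\chi W^j)/\Tr\chi$ and
$\sum_\xi|\Tr\xi\chi W^j|^2\le N$. After normalization the left side is therefore
$O(1)$. The prefactor on the right is of order $N^2$, so $\E|L_k|^2\to0$.

\emph{Solution.} The $w_k$ are the moments of a probability measure on the unit
circle, and these measures form a compact set. It is thus enough to show that the
exact equations $L_k=0$, $k\ge0$, force $w_1=m(t)$ for such a measure. For $t=0$
this is the equation $L_1=0$.

Let $t>0$. The function $F(\zeta)=1+2\sum_{k\ge1}w_k\zeta^k$ has positive real part
in the unit disc. Put
\begin{equation}
y=\frac{\zeta^{-1}+\zeta}2,\qquad D=F+\frac t2(\zeta^{-1}-\zeta),\qquad
\delta=t(t-2w_1).
\end{equation}
Then $\sum_{k\ge1}L_k\zeta^k=0$ reads
\begin{equation}\label{quad}
D^2=(1+ty)^2-\delta .
\end{equation}
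Here $D$ is holomorphic in $y\in\mathbb C\setminus[-1,1]$, and $D\sim ty$ at
infinity.

If $\delta=0$, then $w_1=t/2$ and $F=1+t\zeta$, and positivity requires $t\le1$.

If $\delta\ne0$, the right side of \eqref{quad} has two simple zeros, which must lie
in $[-1,1]$. Their midpoint is $-1/t$, so $t>1$. For real $y<-1$ we then have
$D^2>0$, and hence $D<0$. As $\zeta\downarrow-1$, the difference $F-D$ tends to zero
while $\re F>0$. This forces $D\to0$, that is, $\delta=(1-t)^2$ and
$w_1=1-1/(2t)$.

Finally let $t=\infty$. The mean of $\re\Tr W$ increases with $z$, since its
derivative is a variance. Comparison with arbitrarily large finite $t$ gives
$\E\re\Tr W/N\to1$. Thus $\E\|W-1\|^2=o(N)$, and $w_1\to1$.
\end{proof}

\section{Bounds and Deformations}\label{sec:bounds}

\emph{The strength of the perturbation.} In place of \eqref{eta}, Eqs.~(III.10) and
(III.11) of \cite{KMRS} require
\begin{equation}\label{old}
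\alpha\|S\|\op\sqrt{\Tr(A')^{-2}/N}\to0 .
\end{equation}
This is not sufficient. Take $N$ even, $\nu=1$, $A'=1$ and $P=\alpha USU\hc$, where
$U$ is Haar unitary and $S$ is Hermitian with $S^2=1$ and $\Tr S=0$. Then
$\sigma=\alpha\sqrt{2/N}$, and \eqref{old} only says that $\alpha\to0$.

The zero mode $\psi$ and the vector $P\psi$ span an invariant plane, on which $K$
has trace $1$ and determinant $P_3-\alpha^2$. The small eigenvalue $\lambda$ of $K$
therefore obeys
\begin{equation}
(1-\lambda)\frac\lambda\sigma=\frac{P_3}\sigma-\frac{N}{2(N-1)}\,\eta .
\end{equation}
For $\alpha=N^{-1/4}$ the condition \eqref{old} holds, but
$\lambda/\sigma\to-\infty$. Adding an anti-Hermitian part of operator norm
$o(\sigma)$ does not change this. The example also shows that \eqref{eta} cannot be
relaxed to $\eta=O(1)$.

Neither of \eqref{eta} and \eqref{old} implies the other. For bulk eigenvalues
$\pm k/N$ and singular values of $S$ of order one, they read
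$\alpha\sqrt N\ln N\to0$ and $\alpha\sqrt N\to0$, respectively. When the second
order shift cancels, for instance by a symmetry of the spectrum, \eqref{old} may
well suffice. We do not prove this.

\emph{The ellipticity.} For complex matrices without symmetry, the formula of
\cite{KMRS} amounts to \eqref{tau} with $t/(1+\sqrt{1+t^2})$ in place of $m(t)$. The
two agree at $t=0$, which includes every fixed $z$, and at $t=\infty$. They differ
in between. For $z=N$ and Hermitian $S$, the ellipticity is $1/4$ and not
$3-2\sqrt2$.

\emph{The conditions on $S$.} In the class $P\hc=\gamma_5P\gamma_5$ with
$\Tr\gamma_5=0$, the traceless matrix $S=\gamma_5$ gives $USV\hc=\gamma_5$, which
does not fluctuate at all. The trace condition must therefore be imposed blockwise.
In the model \eqref{unc}, a non-zero trace only shifts the block by a multiple of
the identity, and the theorem is applied to its traceless part. Homogeneity cannot
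simply be dropped from part (c). For sufficiently fast growth of $z$ the measure
enforces $U\approx V$, and blocks of unequal width then keep their widths, as in
part (a).

\emph{Other averages.} Equation \eqref{master} holds for every law on $\cK$ that is
invariant under right multiplication by $\cK_0$. In parts (b) and (c) we showed that
the bounded variable $\Phi$ converges in probability. Both parts therefore persist
when the measure \eqref{cor} is multiplied by a right invariant probability density
that is bounded in $L^2$ of that measure.

For a balanced class and homogeneous $S$, Eq.~\eqref{overlap} gives more. Any right
invariant law with $W_3\to m\Pi$ in probability, $m$ real, leads to
$\mathcal E_{m^2\tau_0}$. This includes laws supported on a proper subset of $\cK$.

\section{Conclusion}\label{sec:concl}

The finite size Gaussian ensembles of \cite{KMRS} arise from the central limit
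theorem for a sum $\sum_k\lambda_kg_k^2$. The trace condition removes its mean, the
condition $q(S)\to\infty$ makes each term negligible, and the symmetry class enters
its variance through a dimension. A fixed deformation of the Haar measure leaves the
limit unchanged. A growing one changes the ellipticity, and for balanced classes and
homogeneous perturbations it does so only through the overlap of the two rotations
on the zero modes.

The eigenvalues of the full operator inherit these limits when
$\sigma\Tr|A'|^{-1}\to0$. It would be interesting to find the exact range of
decoupling for operators with a symmetric spectrum.

\end{document}
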